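# A short proof of the tractability of the joint-winner property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valued constraint satisfaction problems (VCSPs) ask for the minimum of a sum of local cost functions. Cooper and Živný proved that binary VCSPs with non-negative costs are solvable in polynomial time if they satisfy the joint-winner property. Their proof, like the later ones based on discrete convexity, first rewrites the instance to remove so-called Z-configurations. We give a proof that needs no such stage. Every joint-winner instance on at least three variables splits into two parts with a constant cost between them, and one induction on this fact produces a minimum-cost flow problem. The proof covers infinite costs and arbitrary unary constraints, and gives running time $O(n^3d^3)$ for $n$ variables with at most $d$ values each. We also give a faster implementation, and a single reduction showing that the class is maximal when soft unary constraints are allowed.

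## 1 Introduction

In a binary valued constraint satisfaction problem (VCSP), one value must be chosen for each variable so as to minimise a sum of costs, each depending on one or two of the choices [1]. The problem is NP-hard in general. A tractable class is called *hybrid* if it is explained neither by the cost functions alone nor by the graph of the constraints alone.

A basic example is the *joint-winner property* (JWP) of Cooper and Živný [2]. It says that, whenever three variables are given values, the least of the three resulting binary costs occurs at least twice. The class contains the SoftAllDiff constraint and a classical machine scheduling problem. The central result of [2], Theorem 5.15, is that a JWP instance with $n$ variables and domains of size at most $d$ can be solved in time $O(n^2d^3(n+d))$.

The proof in [2] has three stages. The first removes *Z-configurations*, which are $2\times2$ submatrices of a binary cost function with a unique least entry. Each is enlarged to a pair of sub-domains, which are then contracted, and the contraction is shown to preserve both the JWP and the optimum. The second stage shows that a Z-free instance is described by a nested family of cliques. The third turns this family into a flow network.

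Later work has improved or replaced the last two stages. Cooper and Živný obtained a faster flow algorithm [3]. Iwamasa, Murota and Živný solved Z-free instances by $\mathrm M^\natural$-convex completion and intersection [4], and showed that their completion exists only in the Z-free case. Hirai et al. extended this approach to a larger finite-valued class [5]. To our knowledge, all previous proofs for general JWP instances rely on the first stage.

**Contributions** We prove the whole theorem by one induction, with running time $O(n^3d^3)$. We show that an instance can be split as long as it involves three variables (Lemma 3.2), and we stop splitting when at most two remain. Such a piece is solved by enumeration, so it does not matter whether it contains Z-configurations. The proof therefore needs no detection or contraction of Z-configurations, no family of cliques and no discrete convex analysis. Its only external ingredient is the textbook algorithm for minimum-cost flow.

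Two short supplements follow, neither of which is needed for tractability. The first lowers the running time to $O(N^2+nN\log N)$, where $N$ is the sum of the domain sizes. The second reproves the maximality theorem [2, Theorem 5.17] with one reduction instead of three, at the price of using soft unary constraints. We do not consider the other tractable classes of [2].

Several ingredients are borrowed. Our network has essentially the same shape as that of [2], including the parallel arcs of increasing weight, which were used earlier for soft global constraints [6]. The number $\delta$ in Lemma 3.4 is the cost that [2] gives to a contracted pair of values. Lemma 3.2 is an analogue of the known fact that a finite ultrametric space splits into parts whose mutual distances all equal its diameter (see [7]). Graphs defined by a cost threshold also appear in [2, 4], for Z-free instances. What we add is that three variables force a split without Z-freeness, and that such splits suffice.

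Section 2 fixes notation. Sections 3.1 and 3.2 contain the proof, Sections 3.3 and 3.4 contain the supplements, and Section 4 concludes.

## 2 Preliminaries

Let $v_1,\dots,v_n$ be variables with non-empty finite domains $D_1,\dots,D_n$. A *point* is a pair $\langle v_i,a\rangle$ with $a\in D_i$, and its *colour* is $i$. We write $d=\max_i|D_i|$ and $N=\sum_i|D_i|$, so that $n\le N\le nd$.

A binary VCSP *instance* $\mathcal P$ consists of a non-empty set $V$ of points, a unary cost $c(p)$ for each $p\in V$, and a binary cost $c(p,q)=c(q,p)$ for each pair $p,q\in V$ of different colours. Costs are non-negative rationals or $\infty$. The instance is *finite-valued* if no cost is $\infty$. The input instance contains all $N$ points, but the smaller instances in our induction may miss some colours.

A *partial assignment* is a set $X\subseteq V$ of points of distinct colours. Its cost is

$$\operatorname{cost}_{\mathcal P}(X)=\sum_{p\in X}c(p)+\sum_{\{p,q\}\subseteq X,\ p\ne q}c(p,q).$$

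For $I\subseteq\{1,\dots,n\}$, let $\operatorname{opt}_{\mathcal P}(I)$ be the least cost of a partial assignment whose set of colours is $I$. Throughout, a minimum over the empty set is $\infty$. To *solve* the input instance is to find an assignment attaining $\operatorname{opt}_{\mathcal P}(\{1,\dots,n\})$.

Running times count arithmetic operations and comparisons. We use the following standard result [8, Chapter 9].

**Theorem 2.1.** *Consider a directed multigraph with $\nu$ nodes and $m$ arcs, each of capacity $1$ and finite non-negative weight. If it has an $s$–$t$ flow of integer value $k$, then the successive shortest path algorithm finds an integral one of minimum weight. It uses $k$ runs of Dijkstra's algorithm in the residual graph, and hence time $O(k(m+\nu^2))$.*

## 3 Joint-winner property

**Definition 3.1** ([2]). *An instance satisfies the* joint-winner property *(JWP) if*

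$$c(p,r)\ge\min\bigl(c(p,q),\,c(q,r)\bigr)$$

*for all points $p,q,r$ of three distinct colours.*

### 3.1 Splitting an instance

**Lemma 3.2.** *Let $\mathcal P$ be a finite-valued JWP instance in which at least three colours occur, and let $\mu$ be its least binary cost. Let $H$ be the graph on $V$ in which differently coloured points $p,q$ are adjacent when $c(p,q)>\mu$. Then $H$ is disconnected.*

*Proof.* The JWP gives the following rule:

$(\ast)$ *two differently coloured points with a common neighbour are adjacent.*

Suppose that $H$ is connected. Some point has neighbours of two different colours, since otherwise all walks from a fixed point would alternate between the same two colours. By $(\ast)$, $H$ contains a triangle. Extend this triangle to a maximal set $K$ in which all differently coloured points are adjacent.

Since the cost $\mu$ is attained, $K\ne V$. Hence some $p\notin K$ has a neighbour $q\in K$. By $(\ast)$, $p$ is adjacent to every point of $K$ whose colour differs from those of $p$ and $q$. There is such a point $q'$, because $K$ has at least three colours. The same argument, with $q'$ in place of $q$, shows that $p$ is also adjacent to every point of $K$ that has the colour of $q$. Thus $p$ can be added to $K$, a contradiction. $\square$

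### 3.2 Algorithm

A *network* is a directed multigraph with finite non-negative arc weights. It has *variable nodes* $v_1,\dots,v_n$ with no incoming arcs, a *sink* $t$ with no outgoing arcs, and possibly other, *inner*, nodes. For $I\subseteq\{1,\dots,n\}$, an *$I$-flow* is a set of arcs of which

- exactly one leaves $v_i$ if $i\in I$, and none leaves $v_i$ if $i\notin I$;
- as many enter each inner node as leave it.

It follows that exactly $|I|$ of these arcs enter $t$. The weight of an $I$-flow is the total weight of its arcs.

**Definition 3.3.** *A network* represents *$\mathcal P$ if, for every $I\subseteq\{1,\dots,n\}$, the least weight of an $I$-flow is $\operatorname{opt}_{\mathcal P}(I)$.*

**Lemma 3.4.** *Every finite-valued JWP instance $\mathcal P$ is represented by a network.*

*Proof.* We use induction on $|V|$.

*Case 1: at most two colours occur.* Take one inner node $z$, an arc $(z,t)$ of weight $0$, and an arc $(v_i,z)$ of weight $\operatorname{opt}_{\mathcal P}(\{i\})$ for each colour $i$ that occurs. If two colours $i,j$ occur, add a second arc $(z,t)$ of weight

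$$\delta=\operatorname{opt}_{\mathcal P}(\{i,j\})-\operatorname{opt}_{\mathcal P}(\{i\})-\operatorname{opt}_{\mathcal P}(\{j\}).$$

Binary costs are non-negative, so $\delta\ge0$. A single unit of flow therefore leaves $z$ most cheaply by the arc of weight $0$, while two units must use both arcs. If $I$ contains a missing colour, there is neither an $I$-flow nor a partial assignment with colour set $I$. So the network represents $\mathcal P$.

*Case 2: at least three colours occur.* Take $\mu$ and $H$ as in Lemma 3.2. Let $A$ be a component of $H$ and let $B=V\setminus A$. Both sets are non-empty, and every binary cost between them equals $\mu$.

Form $\mathcal A$ and $\mathcal B$ by restricting $\mathcal P$ to $A$ and to $B$ and subtracting $\mu$ from every binary cost. These smaller instances have non-negative costs and satisfy the JWP. For every partial assignment $X$,

$$\operatorname{cost}_{\mathcal P}(X)=\mu\binom{|X|}{2}+\operatorname{cost}_{\mathcal A}(X\cap A)+\operatorname{cost}_{\mathcal B}(X\cap B).\tag{1}$$

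Minimising over $X$, and writing $J$ for the set of colours of $X\cap A$, we obtain

$$\operatorname{opt}_{\mathcal P}(I)=\mu\binom{|I|}{2}+\min_{J\subseteq I}\bigl(\operatorname{opt}_{\mathcal A}(J)+\operatorname{opt}_{\mathcal B}(I\setminus J)\bigr).\tag{2}$$

By induction, there are networks representing $\mathcal A$ and $\mathcal B$. Identify their corresponding variable nodes, and merge their two sinks into an inner node $z$. Join $z$ to a new sink $t$ by $n$ parallel arcs of weights $0,\mu,2\mu,\dots,(n-1)\mu$.

An $I$-flow in the result consists precisely of a $J$-flow in the first network for some $J\subseteq I$, an $(I\setminus J)$-flow in the second, and any $|I|$ of the new arcs. The cheapest $|I|$ new arcs have total weight $\mu\binom{|I|}{2}$. Hence the least weight of an $I$-flow is the right-hand side of (2). $\square$

**Theorem 3.5.** *Binary VCSP instances satisfying the JWP can be recognised and solved in polynomial time, namely in time $O(N^3)\subseteq O(n^3d^3)$.*

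*Proof.* For recognition, test all triples of points.

To solve an instance, first replace $\infty$ by $M$, where $M$ is one more than the sum of all finite costs. This preserves the order of the costs, and hence the JWP. Assignments of finite cost keep their cost, which is less than $M$, and all others now cost at least $M$. So it suffices to solve the new instance.

Build the network of Lemma 3.4. Call the instances handled by Case 1 *pieces*. They partition $V$, so the recursion makes at most $2N-1$ calls. Each call takes time $O(N^2)$, the optima in Case 1 being found by enumeration, and creates $O(1)$ nodes and $O(n)$ arcs. The total amount subtracted from the binary costs before any call is zero or one of the initial binary costs, so all weights have polynomial size.

Add a source $s$ with an arc of weight $0$ to each $v_i$, and give every arc capacity $1$. Theorem 2.1, with $k=n$, yields a minimum-weight $\{1,\dots,n\}$-flow in time $O(nN^2)$. By Lemma 3.4, its weight is the optimal cost.

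Finally, in each piece choose a cheapest partial assignment for the variables whose flow enters that piece. By (1) and induction, the union of these choices costs at most the weight of the flow. It assigns every variable, so it is optimal. $\square$

This completes the proof of tractability. The next example shows what becomes of a Z-configuration.

**Example 3.6.** Take points $a,b$ of colour 1, points $e,f$ of colour 2, and a point $g$ of colour 3. Let $c(a,e)=c(b,e)=c(b,f)=4$, and let all other binary costs be $1$. Let $c(a)=c(f)=1$, and let all other unary costs be $0$. The JWP holds, and $a,b,e,f$ form a Z-configuration.

Here $\mu=1$, and $H$ consists of the path $a,e,b,f$ and the isolated point $g$. The piece $\{a,b,e,f\}$ cannot be split further, which shows that Lemma 3.2 needs three colours. Case 1 handles this piece with $\delta=2$. The optimal flow has weight $2+(0+1+2)=5$, the cost of the assignment $\{a,f,g\}$.

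### 3.3 A faster implementation

For Z-free instances, the known bounds are $O(N^2\log N\log n)$ [3] and $O(N^2+nN\log N+n^3N)$ [4]. Our construction can be made at least as fast on all JWP instances. We use a maximum spanning tree, as is done in [4, Remark 4] following Farach, Kannan and Warnow [9].

**Proposition 3.7.** *An instance known to satisfy the JWP can be solved in time $O(N^2+nN\log N)$.*

*Proof.* We may assume that the costs are finite and that $n\ge3$. Join all differently coloured points by edges weighted by their binary costs. Find a maximum-weight spanning tree $T$ of this graph by Prim's algorithm, in time $O(N^2)$.

We run the recursion on sets $S$ that induce subtrees $T[S]$, storing the amount subtracted so far instead of updating the costs. In Case 2, delete a lightest edge $e$ of $T[S]$, and let $A,B$ be the two components. The cost of $e$ is the least binary cost in $S$, for otherwise $T[S]$ would make the graph $H$ of Lemma 3.2 connected. No pair between $A$ and $B$ costs more than $e$, for otherwise exchanging it with $e$ would improve $T$. So all costs between $A$ and $B$ equal the minimum, which is all that Case 2 requires. Each split takes time $O(N)$, and the disjoint pieces take time $O(N^2)$ in total.

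The arcs of the network fall into $O(N)$ bundles of parallel arcs, each already sorted by weight. A shortest path computation needs only the first unused arc of each bundle and the reverse of its last used arc. With a heap, each of the $n$ runs of Dijkstra's algorithm therefore takes time $O(N\log N)$. $\square$

### 3.4 Maximality

A *triangle* of an instance is a set of three points of distinct colours. It violates the JWP exactly when its binary costs can be written as $\alpha<\beta\le\gamma$. Cooper and Živný showed that permitting any one such triple makes the problem NP-hard [2, Theorem 5.17]. The reduction below combines two of their gadgets, a cycle of inequalities and the encoding of independent sets, so as to treat all triples at once.

**Theorem 3.8.** *Fix costs $\alpha<\beta\le\gamma\le\infty$. Consider the instances, with arbitrary unary costs, in which every triangle either satisfies the JWP or has binary costs $\{\alpha,\beta,\gamma\}$. Solving these instances is NP-hard for every domain size $d\ge2$.*

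*Proof.* Duplicating a value changes neither the optimum nor the triples of costs that occur, so let $d=2$. We reduce from the maximum independent set problem [10]. Given a graph on $\{1,\dots,m\}$ with $m\ge3$, take $m^2$ Boolean variables $x_{u,w}$, with second indices read modulo $m$. Define two kinds of *special* pairs of points:

- $(x_{u,w},x_{u,w+1})=(1,0)$ has cost $\gamma$, for all $u,w$;
- $(x_{u,w},x_{w,u})=(1,1)$ has cost $\beta$, for each edge $\{u,w\}$.

All other binary costs are $\alpha$. Choose a rational $\varepsilon>0$ with $m\varepsilon<\beta-\alpha$, say $\varepsilon=\min(1,\beta-\alpha)/(m+1)$. Give each point $x_{u,u}=0$ unary cost $\varepsilon$, and all other points unary cost $0$.

Special pairs of the same kind are disjoint, so a triangle contains at most one of each kind. Its costs therefore include $\alpha$ at least twice, or are $\{\alpha,\beta,\gamma\}$.

Disregard the constant $\alpha\binom{m^2}{2}$ paid by every assignment. The all-zero assignment then costs $m\varepsilon<\beta-\alpha$, so optimal assignments contain no special pair. An assignment contains no special pair exactly when $x_{u,w}$ does not depend on $w$ and the set $Y=\{u:x_{u,u}=1\}$ is independent. Its cost is then $\varepsilon(m-|Y|)$. Thus optimal assignments correspond to maximum independent sets. $\square$

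## 4 Conclusions

We have derived the tractability of the joint-winner property from a single splitting lemma. Instances with at least three variables split, and instances with at most two are represented by a network with at most four arcs.

The JWP is used only to find the splits. Case 2 of Lemma 3.4 works whenever the two parts are represented by networks, whatever the reason. It would be interesting to know whether some local condition on four or more variables leads in the same way to larger pieces that are still representable.

## References

[1] T. Schiex, H. Fargier, G. Verfaillie, Valued constraint satisfaction problems: hard and easy problems, in: Proceedings of the 14th International Joint Conference on Artificial Intelligence (IJCAI'95), 1995.

[2] M. C. Cooper, S. Živný, Hybrid tractability of soft constraint problems, arXiv:1008.4071, 2010. Journal version: Hybrid tractability of valued constraint problems, Artificial Intelligence 175 (9–10) (2011) 1555–1569. Theorem numbers refer to the arXiv version.

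[3] M. C. Cooper, S. Živný, Tractable triangles and cross-free convexity in discrete optimisation, Journal of Artificial Intelligence Research 44 (2012) 455–490.

[4] Y. Iwamasa, K. Murota, S. Živný, Discrete convexity in joint winner property, Discrete Optimization 28 (2018) 78–88. arXiv:1701.07645.

[5] H. Hirai, Y. Iwamasa, K. Murota, S. Živný, A tractable class of binary VCSPs via M-convex intersection, ACM Transactions on Algorithms 15 (3) (2019). arXiv:1801.02199.

[6] W. J. van Hoeve, G. Pesant, L.-M. Rousseau, On global warming: flow-based soft global constraints, Journal of Heuristics 12 (4–5) (2006) 347–373.

[7] D. Dordovskyi, O. Dovgoshey, E. Petrov, Diameter and diametrical pairs of points in ultrametric spaces, arXiv:1110.0781, 2011.

[8] R. K. Ahuja, T. L. Magnanti, J. B. Orlin, Network Flows: Theory, Algorithms, and Applications, Prentice Hall, 1993.

[9] M. Farach, S. Kannan, T. Warnow, A robust model for finding optimal evolutionary trees, Algorithmica 13 (1995) 155–179.

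[10] M. R. Garey, D. S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, W. H. Freeman, 1979.
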